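\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\T}{\mathcal T}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Subgradient descent over row-stochastic networks]
{Decentralized subgradient descent over arbitrary row-stochastic networks: an exact condition and a causal step-size rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choi, Kim and Yun proved that decentralized subgradient descent with time-varying row-stochastic matrices converges to a minimizer. They assume uniformly positive matrix products, bounded subgradients, and step-sizes matched to the absolute probability vectors, which depend on the future of the network. We prove a convergence theorem that contains theirs and needs no rate of mixing. We then determine the networks on which some choice of step-sizes works: the matrices must be ergodic, and the associated Markov chain must visit every agent infinitely often. This holds for arbitrary matrices when the subgradient step precedes the averaging, and for matrices with diagonal bounded below when the two are simultaneous. On all these networks a single local step-size rule works. It uses no out-degrees, no mixing constants and no future information, and its normalized form allows finite convex costs of arbitrary growth.
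\end{abstract}

\maketitle

\section{Introduction}
A network of $N$ agents is asked to solve the problem
\begin{equation}\label{opt}
\min_{x\in\R^d} f(x),\qquad f:=f_1+\dots+f_N,
\end{equation}
where the convex function $f_i:\R^d\to\R$ is available to agent $i$ alone. We always assume that the set $X^*$ of minimizers is nonempty. It may be unbounded. The decentralized subgradient method of Nedi\'c and Ozdaglar \cite{NO} reads
\begin{equation}\label{frame}
x_i(t+1)=\sum_{j=1}^Np_{ij}(t)x_j(t)-\delta_i(t)g_i(t),\qquad g_i(t)\in\partial f_i(x_i(t)),
\end{equation}
with row-stochastic matrices $P(t)=(p_{ij}(t))$ and step-sizes $\delta_i(t)\ge0$. The variant
\begin{equation}\label{atc}
x_i(t+1)=\sum_{j=1}^Nq_{ij}(t)\big(x_j(t)-\delta_j(t)g_j(t)\big),
\end{equation}
with row-stochastic $Q(t)=(q_{ij}(t))$, goes back to \cite{JKJJ}.

If the matrices are not doubly stochastic, the agents have unequal influence, and with a common step-size the iterates may diverge or reach the wrong point \cite{LCLH}. Subgradient-push \cite{NO2} removes this bias by means of column-stochastic weights, which require knowledge of out-degrees. For a fixed row-stochastic matrix, Mai and Abed \cite{MA} divide the step-sizes by an estimate of the Perron vector. Lou et al.\ \cite{LHXSJ} showed that suitable agent-dependent step-sizes exist on uniformly connected switching networks, and computed them adaptively for periodic matrices and for matrices with a common Perron vector. Other methods for row-stochastic networks change the iteration, through an epigraph reformulation \cite{XYTSW} or, for smooth costs, through a gossip protocol with memory \cite{LSY}. These results rest on uniform connectivity. The analysis in \cite{XDJ} likewise uses a quantitative rate for the matrix products.

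Choi, Kim and Yun \cite{CKY} observed that \eqref{atc}, subgradient-push and the method of \cite{MA} are instances of \eqref{frame}, and covered all of them by the following theorem. Here $P(t,s):=P(t-1)\cdots P(s)$, the $\pi(t)$ are the absolute probability vectors (see Section 3), and
\[
\delta(t):=\max_i\delta_i(t),\qquad w_i(t):=\pi_i(t+1)\delta_i(t).
\]

\begin{thm}[{\cite[Theorem 4.1]{CKY}}]\label{old}
Suppose that every $f_i$ is Lipschitz and that
\begin{itemize}
\item[$(\mathcal A1)$] the nonzero entries of the $P(t)$ are at least some $p_+>0$, and for some $T$ all entries of $P(t+T,t)$ are positive for all $t$;
\item[$(\mathcal A2)$] $\sum_t\delta(t)\sup_{s\ge t}\delta(s)<\infty$;
\item[$(\mathcal A3)$] $\sum_t\sum_iw_i(t)=\infty$ and $\sum_t\sqrt t\,\max_{i,j}|w_i(t)-w_j(t)|<\infty$.
\end{itemize}
Then all the $x_i(t)$ in \eqref{frame} converge to one point of $X^*$.
\end{thm}

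This leaves two questions. Which networks can replace those in $(\mathcal A1)$? And how can the agents find their step-sizes, given that $\pi(t+1)$ is determined by $P(t+1),P(t+2),\dots$? The second difficulty cannot be avoided within Theorem \ref{old}, since no rule that uses only the past satisfies $(\mathcal A3)$ on all networks obeying $(\mathcal A1)$ (Proposition \ref{nocausal}).

Our first result, Theorem \ref{main}, contains Theorem \ref{old} and applies to any ergodic sequence of matrices. It requires no lower bound on the weights or on $\pi(t)$, and the agents may approach each other arbitrarily slowly.

Our second result, Theorem \ref{exact}, answers both questions. Let $P^{[k]}(t)$ be $P(t)$ with its $k$-th row replaced by zeros, and call $\{P(t)\}$ \emph{recurrent} if
\begin{equation}\label{rec}
\lim_{t\to\infty}P^{[k]}(t)\cdots P^{[k]}(s)=0\qquad\text{for all $k$ and $s$}.
\end{equation}
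Step-sizes that give the conclusion of Theorem \ref{old}, for all Lipschitz costs and from every starting time, exist \emph{if and only if} the matrices are ergodic and recurrent. Whenever they exist, the explicit local rule \eqref{rule} produces such step-sizes. This is proved for \eqref{atc} with arbitrary $Q(t)$, and for \eqref{frame} with $\inf p_{ii}(t)>0$. A normalized form of the rule needs no growth condition on the costs; linear growth was allowed in \cite{LFF} on balanced random networks. Under $(\mathcal A1)$ the rule attains the rate $O(t^{-1/2+\varepsilon})$ for the best iterate (Corollary \ref{rate}).

For \eqref{frame} with arbitrary diagonal entries, Corollary \ref{general} gives the same characterization with two qualifications. The necessity of recurrence is proved under an additional boundedness requirement, and the step-sizes are causal but are computed centrally.

Several ingredients come from earlier work. An auxiliary vector that records the influence of each agent appears in \cite{MA}, and the idea that each agent corrects its own coordinate of such a vector appears in \cite{LSY}. Serving the participant who lags behind is a familiar principle of fair scheduling; see for example \cite{Ti}. The reversed Markov chain and its martingales are due to Kolmogorov \cite{Ko} and Blackwell \cite{Bl}, and quadratic functions weighted by $\pi(t)$ are studied in \cite{TN}. The proof in \cite{CKY} estimates the disagreement and then follows the weighted mean of the agents. No such estimate is available in our setting. We follow the iterates along a path of the chain, where they form a perturbed incremental subgradient method in the sense of \cite{NB}, and obtain consensus only at the end.

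\medskip
{\bf Notation.}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|_\infty$ is the maximum norm, and $r_+=\max\{r,0\}$. Inequalities between vectors are entrywise. Constants $C,c>0$ do not depend on time and may change from line to line.
\item $1_N$ is the vector of ones, $e_i$ is the $i$-th unit vector of $\R^N$, and $u_i:=e_i-\frac1N1_N$. We write $\Delta(t):=\operatorname{diag}(\delta_1(t),\dots,\delta_N(t))$ and $f^*:=\min f$.
\item For scalars or vectors $z_1(t),\dots,z_N(t)$ we put
\begin{gather*}
\tilde z_i(t):=\sum_jp_{ij}(t)z_j(t),\qquad \Var_iz(t):=\sum_jp_{ij}(t)|z_j(t)-\tilde z_i(t)|^2,\\
\bar z(t):=\sum_i\pi_i(t)z_i(t),\qquad \diam z(t):=\max_{i,j}|z_i(t)-z_j(t)|.
\end{gather*}
For every point $\zeta$ we then have
\begin{equation}\label{var}
\sum_jp_{ij}(t)|z_j(t)-\zeta|^2=|\tilde z_i(t)-\zeta|^2+\Var_iz(t).
\end{equation}
\end{itemize}

Section 2 introduces the step-size rule, and Section 3 collects the facts on stochastic matrices that we need. The two theorems are stated in Section 4. Section 5 deduces Theorem \ref{exact} and the corollaries from Theorem \ref{main}, which is proved in Section 6.

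\section{Derivation of a causal algorithm from \eqref{frame}}

\begin{defn}
A \emph{ledger} is a family of vectors $b_i(t)=(b_{i1}(t),\dots,b_{iN}(t))\in\R^N$, each with coordinate sum zero, such that
\begin{equation}\label{ledger}
b_i(t+1)=\tilde b_i(t)+\delta_i(t)u_i .
\end{equation}
\end{defn}

Unrolling \eqref{frame} shows that the subgradients of $f_k$ enter $x_i(t)$ with total weight $\sum_{s<t}P(t,s+1)_{ik}\delta_k(s)$. For the ledger that starts from zero, $b_{ik}(t)$ is this weight minus its mean over $k$. Unlike $\pi(t)$, it can be computed from the past.

We allow subgradient steps at a set $\T$ of times, in one of two settings.
\begin{itemize}
\item[$(\mathcal S1)$] $\inf_{i,t}p_{ii}(t)>0$, and $\T$ consists of all times.
\item[$(\mathcal S2)$] $P(2t)=I_N$, the matrices $P(2t+1)=Q(t)$ are arbitrary row-stochastic matrices, and $\T$ consists of the even times.
\end{itemize}
As noted in \cite[Example 2.1]{CKY}, the even iterates in $(\mathcal S2)$ are the iterates of \eqref{atc}. In both settings $p_{ii}(t)$ is bounded away from zero for $t\in\T$.

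\begin{exm}\label{exrule}{\bf The step-size rule.}
Fix $\kappa\ge1$. Agent $i$ starts with $b_i(0)=0$ and $\theta_i(0)=\frac12$. At time $t$ it averages the triples $(x_j,b_j,\theta_j)$ that it receives with the weights $p_{ij}(t)$, and computes
\begin{equation}\label{rule}
\begin{cases}
\eta_i(t)=\tilde\theta_i(t)^\kappa,\\
\delta_i(t)=\chi_i(t)\big(\eta_i(t)+\min_k\tilde b_{ik}(t)-\tilde b_{ii}(t)\big)_+,\\
x_i(t+1)=\tilde x_i(t)-\delta_i(t)g_i(t),\\
b_i(t+1)=\tilde b_i(t)+\delta_i(t)u_i,\\
\theta_i(t+1)=\tilde\theta_i(t)-\delta_i(t)\eta_i(t).
\end{cases}
\end{equation}
Here $\chi_i(t)=0$ for $t\notin\T$. For $t\in\T$, the \emph{plain rule} takes $\chi_i(t)=1$, and the \emph{normalized rule} takes $\chi_i(t)=(1+|g_i(t)|)^{-2}$.
\end{exm}

Thus an agent moves only when its own cost is within $\eta_i(t)$ of being the least represented one in its ledger. By induction,
\begin{equation}\label{range}
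0\le\delta_i(t)\le\eta_i(t)\le\tilde\theta_i(t)\le\tfrac12,\qquad
\theta_i(t+1)\ge e^{-2\delta_i(t)}\tilde\theta_i(t)>0 .
\end{equation}
As in \cite{MA}, each agent must know $N$ and its own index. A message carries $N+1$ scalars besides $x_i$. The step-sizes of the plain rule depend only on the matrices up to the current time, and not on the costs.

\section{Properties of ergodic and recurrent sequences}

\begin{defn}\mbox{}
\begin{enumerate}
\item The sequence $\{P(t)\}$ is \emph{ergodic} if for every $s$ there is a probability vector $\pi(s)$ with $P(t,s)\to1_N\pi(s)^\top$ as $t\to\infty$. These \emph{absolute probability vectors} satisfy $\pi(t+1)^\top P(t)=\pi(t)^\top$.
\item Let $q(t)\in\R^N$ be nonnegative. A \emph{budget} for $q$ is a sequence of nonnegative vectors $v(t)\in\R^N$ such that
\[
v(t+1)+q(t)\le P(t)v(t)\qquad\text{for all }t.
\]
\end{enumerate}
\end{defn}

For any budget, $\|v(t)\|_\infty$ is nonincreasing. If $\sum_t\|q(t)\|_\infty<\infty$, then $v(t)=\sum_{s\ge t}\|q(s)\|_\infty1_N$ is a budget for $q$ that tends to zero.

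We recall some standard facts about the coefficient $\tau(P)=\frac12\max_{i,j}\sum_k|p_{ik}-p_{jk}|$; see \cite{CS,Se}. It is submultiplicative, and averaging with $P$ multiplies the diameter of a family of vectors by at most $\tau(P)$. Ergodicity is equivalent to $\tau(P(t,s))\to0$ for every $s$. Under $(\mathcal A1)$ one has $\pi_i(t)\ge p_+^T$ and $\tau(P(t,s))\le C\lambda^{t-s}$ for some $\lambda\in(0,1)$ \cite[Lemma 4.2]{CKY}. Consequently, if $(\mathcal A1)$ holds and $|z_i(t+1)-\tilde z_i(t)|\le C\delta(t)$, then
\begin{equation}\label{cons}
\diam z(t)\le C\lambda^t\diam z(0)+C\sum_{s<t}\lambda^{t-s}\delta(s).
\end{equation}

Now let $\{P(t)\}$ be ergodic. The distributions
\[
\PP(\xi_t=i_t,\dots,\xi_0=i_0)=\pi_{i_t}(t)\,p_{i_ti_{t-1}}(t-1)\cdots p_{i_1i_0}(0)
\]
are consistent, so they define a random sequence of agents $(\xi_t)_{t\ge0}$. For the decreasing $\sigma$-fields $\F_t=\sigma(\xi_t,\xi_{t+1},\dots)$ and any deterministic $z_i(t)$,
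\begin{equation}\label{cond}
\E[z_{\xi_t}(t)\mid\F_{t+1}]=\tilde z_{\xi_{t+1}}(t).
\end{equation}
The chain is the only random object in this paper. We use the classical theorem that a backward martingale, or a bounded backward submartingale, converges almost surely and in $L^1$ \cite[Chapter VII]{Do}. Ergodicity is assumed in the next three lemmas.

\begin{lem}\label{budget}
Let $v$ be a budget for $q$. Then $\|v(t)\|_\infty$ and $\pi(t)^\top v(t)$ have the same limit $\ell$. Moreover, $v_{\xi_t}(t)\to\ell$ almost surely, and $\sum_t\E\,q_{\xi_{t+1}}(t)<\infty$.
\end{lem}
\begin{proof}
Multiplying the defining inequality by $\pi(t+1)^\top$ and summing over $t$ gives the last assertion. Let $\ell=\lim\|v(t)\|_\infty$. Letting $t\to\infty$ in $v(t)\le P(t,s)v(s)$, we obtain
\[
\ell\le\pi(s)^\top v(s)\le\|v(s)\|_\infty,
\]
so $\pi(s)^\top v(s)\to\ell$. By \eqref{cond}, $v_{\xi_t}(t)$ is a bounded backward submartingale. Its limit is at most $\ell$ and has expectation $\ell$, so it equals $\ell$ almost surely.
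\end{proof}

\begin{lem}\label{mart}
If $(\Var_iz(t))_i$ has a budget, then the series $\sum_t\big(z_{\xi_t}(t)-\tilde z_{\xi_{t+1}}(t)\big)$ converges almost surely.
\end{lem}
\begin{proof}
The $t$-th term $M_t$ is $\F_t$-measurable and satisfies $\E[M_t\mid\F_{t+1}]=0$. The terms are therefore orthogonal, and $\sum_t\E|M_t|^2=\sum_t\E\Var_{\xi_{t+1}}z(t)<\infty$ by Lemma \ref{budget}. The tails $\sum_{s\ge t}M_s$, defined in $L^2$, form a backward martingale. It tends to zero in $L^2$, and hence almost surely.
\end{proof}

\begin{lem}\label{visits}\mbox{}
\begin{enumerate}
\item Let $\phi(t)=P^{[k]}(t-1)\cdots P^{[k]}(s)1_N$ for $t\ge s$. Then
\[
\ell_{k,s}:=\lim_{t\to\infty}\|\phi(t)\|_\infty=\PP(\xi_r\ne k\text{ for all }r>s).
\]
If $\ell_{k,s}>0$, then $k$ is almost surely visited only finitely often. In particular, $\{P(t)\}$ is recurrent if and only if $\xi$ almost surely visits every agent infinitely often.
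\item We have $e^{-\Delta(t)}P(t)\cdots e^{-\Delta(0)}P(0)\to0$ if and only if $\sum_t\delta_{\xi_{t+1}}(t)=\infty$ almost surely.
\end{enumerate}
\end{lem}
\begin{proof}
(1) From time $s$ on, $\phi$ is a budget for zero, and $\pi(t)^\top\phi(t)=\PP(\xi_r\ne k,\ s<r\le t)$. Lemma \ref{budget} gives the formula, and also $\phi_{\xi_t}(t)\to\ell_{k,s}$ almost surely. Since $\phi_k(t)=0$ for $t>s$, the remaining assertions follow.

(2) Define
\begin{equation}\label{psi}
\psi(0)=1_N,\qquad\psi(t+1)=e^{-\Delta(t)}P(t)\psi(t).
\end{equation}
This is a budget for zero with $\pi(t)^\top\psi(t)=\E\exp(-\sum_{s<t}\delta_{\xi_{s+1}}(s))$, so Lemma \ref{budget} applies again.
\end{proof}

\begin{exm}\mbox{}
\begin{enumerate}
\item Suppose that, for some $t_1<t_2<\cdots$, all entries of $P(t_{n+1},t_n)$ are at least $\gamma_n\ge0$, where $\sum_n\gamma_n=\infty$. For large $n$, the $n$-th window multiplies both $\tau(P(t,s))$ and $\|\phi(t)\|_\infty$ by at most $1-\gamma_n$. The sequence is thus ergodic and recurrent, whatever the lengths of the windows.
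\item An ergodic sequence with $\limsup_t\pi_k(t)>0$ for all $k$ is recurrent, by Lemma \ref{visits}(1). This covers every ergodic sequence of doubly stochastic matrices.
\item If $P(t)=1_N\pi(t)^\top$, the $\xi_t$ are independent. By the Borel--Cantelli lemmas, the sequence is recurrent exactly when $\sum_t\pi_k(t)=\infty$ for all $k$. So the influence $\pi_k(t)$ of an agent may tend to zero, while an ergodic sequence of positive matrices need not be recurrent.
\end{enumerate}
\end{exm}

\section{Conditions for convergence to a minimizer}

Consider a solution of \eqref{frame} and a ledger $b$, whose initial value may be chosen freely. Put $L_i(t):=1+|g_i(t)|$. Suppressing the argument $t$ on the right, define
\begin{equation}\label{a}
a_i(t):=\delta_i\Big(|\tilde b_i|+\delta_iL_i^2+\min\Big\{L_i|x_i-\tilde x_i|,\ \frac{\delta_iL_i^2}{p_{ii}}\Big\}\Big).
\end{equation}
The fraction is read as $+\infty$ when $p_{ii}=0$. Our conditions are the following.
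\begin{itemize}
\item[$(\mathcal B1)$] The sequence $\{P(t)\}$ is ergodic.
\item[$(\mathcal B2)$] The sequence $a$ has a budget that tends to zero.
\item[$(\mathcal B3)$] $e^{-\Delta(t)}P(t)\cdots e^{-\Delta(0)}P(0)\to0$ as $t\to\infty$.
\end{itemize}

\begin{thm}\label{main}
Let $f_1,\dots,f_N:\R^d\to\R$ be convex with $X^*\neq\emptyset$, let $x_i(t)$ solve \eqref{frame}, and let $b$ be a ledger.
\begin{enumerate}
\item If $a$ has a budget $\beta$, then $\sup_{i,t}|x_i(t)|$ is bounded by a constant that depends only on the costs and on an upper bound for the numbers $|x_i(0)|$, $|b_i(0)|$ and $\beta_i(0)$.
\item If $(\mathcal B1)$--$(\mathcal B3)$ hold, then there is $x^*\in X^*$ such that $x_i(t)\to x^*$ for all $i$.
\end{enumerate}
\end{thm}

\begin{rem}\label{apriori}
Suppose that the costs are Lipschitz and that steps are taken only in $\T$, in setting $(\mathcal S1)$ or $(\mathcal S2)$. Then $a_i$ is comparable to $\delta_i(|\tilde b_i|+\delta_i)$, so the conditions involve only the matrices and the step-sizes. Note also that $(\mathcal B1)$--$(\mathcal B3)$ persist when finitely many initial times are discarded; for $(\mathcal B3)$ this follows from Lemma \ref{visits}(2).
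\end{rem}

We first check that Theorem \ref{main} contains Theorem \ref{old}.

\begin{prop}
For Lipschitz costs, $(\mathcal A1)$--$(\mathcal A3)$ imply $(\mathcal B1)$--$(\mathcal B3)$ for a suitable ledger.
\end{prop}
\begin{proof}
Condition $(\mathcal A1)$ gives $(\mathcal B1)$, and $(\mathcal A2)$ gives $\sum_t\delta(t)^2<\infty$. Put $\epsilon(t)=\max_{i,j}|w_i(t)-w_j(t)|$. Every ledger satisfies
\begin{equation}\label{mean}
\bar b(t+1)-\bar b(t)=\sum_iw_i(t)u_i,
\end{equation}
and this vector has norm at most $\sqrt N\epsilon(t)$. Since $\epsilon$ is summable, we can choose a common value of the $b_i(0)$ for which $\bar b(t)\to0$. By the Cauchy--Schwarz inequality and $(\mathcal A3)$,
\[
\sum_t\delta(t)|\bar b(t)|\le\sqrt N\sum_s\epsilon(s)\sum_{t\le s}\delta(t)\le C\sum_s\sqrt{s+1}\,\epsilon(s)<\infty .
\]
By \eqref{cons}, $\diam x(t)$ and $\diam b(t)$ are square summable. Hence
\[
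a_i(t)\le C\delta(t)\big(|\bar b(t)|+\diam b(t)+\delta(t)+\diam x(t)\big)
\]
is summable, which proves $(\mathcal B2)$.

For $\psi$ as in \eqref{psi}, some entry of $\psi(t+1)$ is at most $e^{-\delta(t)}\|\psi(t)\|_\infty$. All entries of $P(t+1+T,t+1)$ are at least $p_+^T$, so
\[
\|\psi(t+1+T)\|_\infty\le\big(1-p_+^T(1-e^{-\delta(t)})\big)\|\psi(t)\|_\infty .
\]
The series $\sum_t\delta(t)$ diverges along some residue class modulo $T+1$. This gives $(\mathcal B3)$.
\end{proof}

The next example shows that the new conditions impose no rate of mixing, even for prescribed step-sizes.

\begin{exm}
Consider \eqref{atc} with Lipschitz costs, and divide time into blocks of $N$ rounds. Let the first $N-1$ matrices of each block be the cyclic shift. The last matrix of each block is arbitrary, subject only to ergodicity of the whole sequence. In the $n$-th block let all agents use the step-size $1/n$. Since $\sum_iu_i=0$, the ledger that starts from zero returns to zero after each block, and it is $O(1/n)$ within the block. So $a$ is summable and $(\mathcal B1)$--$(\mathcal B3)$ hold, although $\tau(P(t,s))$ may tend to zero arbitrarily slowly.
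\end{exm}

We now turn to the question of which networks admit good step-sizes.

\begin{defn}
A sequence $\{\Delta(t)\}$ is \emph{successful} for $\{P(t)\}$ if the following holds in every dimension and for all convex Lipschitz costs with $X^*\ne\emptyset$: for every solution of \eqref{frame}, started at any time from any initial values, all agents converge to one point of $X^*$.
\end{defn}

Theorem \ref{old} says that $(\mathcal A1)$--$(\mathcal A3)$ imply success, because these conditions are preserved under a shift of time.

\begin{thm}\label{exact}
In each of the settings $(\mathcal S1)$ and $(\mathcal S2)$, the following are equivalent.
\begin{enumerate}
\item Some sequence of step-sizes that vanishes outside $\T$ is successful.
\item The sequence $\{P(t)\}$ is ergodic and recurrent.
\item The step-sizes of the plain rule \eqref{rule} are successful.
\end{enumerate}
If these conditions hold, then under the normalized rule all agents converge to one point of $X^*$, for arbitrary convex $f_i:\R^d\to\R$ with $X^*\neq\emptyset$.
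\end{thm}

In setting $(\mathcal S2)$, condition (2) says exactly that $\{Q(t)\}$ is ergodic and recurrent, since inserting identity matrices affects neither property.

Even under $(\mathcal A1)$, a rule such as \eqref{rule} cannot be justified by Theorem \ref{old}.

\begin{prop}\label{nocausal}
Let $N=2$, and suppose that $\Delta(t)$ is a function of $P(0),\dots,P(t)$ for every $t$. Then there is a sequence $\{P(t)\}$ with all entries in $\{\frac13,\frac23\}$ for which $(\mathcal A3)$ fails.
\end{prop}
\begin{proof}
Take $P(t)=1_2\pi(t)^\top$, so that the $\pi(t)$ are the absolute probability vectors. Once $\Delta(t)$ is determined, let $\pi(t+1)$ give weight $\frac23$ to an agent with the larger step-size. Then $|w_1(t)-w_2(t)|\ge\frac13\delta(t)\ge\frac13(w_1(t)+w_2(t))$, so the two requirements in $(\mathcal A3)$ contradict each other.
\end{proof}

\section{Applications of the convergence theorem}

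Along the chain we abbreviate
\[
\hat\delta_t:=\delta_{\xi_{t+1}}(t),\qquad\hat b_t:=b_{\xi_t}(t).
\]
By \eqref{ledger},
\begin{equation}\label{bpath}
\hat b_{t+1}=\tilde b_{\xi_{t+1}}(t)+\hat\delta_tu_{\xi_{t+1}}
=\hat b_t-\big(b_{\xi_t}(t)-\tilde b_{\xi_{t+1}}(t)\big)+\hat\delta_tu_{\xi_{t+1}} .
\end{equation}
The implication (3)$\Rightarrow$(1) of Theorem \ref{exact} is trivial. The next two subsections prove the rest of that theorem.

\subsection{Convergence theorem for Example \ref{exrule}}
\begin{proof}[Proof of $(2)\Rightarrow(3)$ and of the assertion on the normalized rule]
We treat the two rules together, with Lipschitz costs in the plain case, and verify $(\mathcal B2)$ and $(\mathcal B3)$.

\emph{Step 1: a budget.} Let $b\in\R^N$ have coordinate sum zero and smallest coordinate $-m$. Then $b+m1_N$ is nonnegative with coordinate sum $Nm$, so $|b|\le|b+m1_N|\le Nm$. Hence $\delta_i>0$ implies $\tilde b_{ii}\le\eta_i-|\tilde b_i|/N$. Using $\langle\tilde b_i,u_i\rangle=\tilde b_{ii}$, $|u_i|\le1$ and $\delta_i\le\eta_i$, we find
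\[
|b_i(t+1)|^2\le|\tilde b_i|^2+2\delta_i\tilde b_{ii}+\delta_i^2\le|\tilde b_i|^2-\tfrac2N\delta_i|\tilde b_i|+3\delta_i\eta_i .
\]
By \eqref{var} and the last line of \eqref{rule}, the sequence $\Theta_i(t):=|b_i(t)|^2+4\theta_i(t)$ is a budget for
\begin{equation}\label{spent}
\Var_ib+\tfrac2N\delta_i|\tilde b_i|+\delta_i\eta_i .
\end{equation}
Under either rule $\delta_iL_i^2\le C\eta_i$, and $p_{ii}$ is bounded below whenever $\delta_i>0$. Thus $a_i\le C\delta_i(|\tilde b_i|+\eta_i)$, and a multiple of $\Theta$ is a budget for $a$.

By Theorem \ref{main}(1) the iterates are bounded, and therefore so are the subgradients $g_i(t)$. In particular there is $\chi_0>0$ with $\chi_i(t)\ge\chi_0$ for all $t\in\T$.

\emph{Step 2: $\theta(t)\to0$.} The sequence $\theta$ is a budget for $(\delta_i\eta_i)_i$. Suppose that its limit $\ell$ in Lemma \ref{budget} is positive. Since $\tilde\theta_i(t)\ge\theta_i(t+1)$, that lemma gives, almost surely,
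\[
\liminf_t\eta_{\xi_{t+1}}(t)\ge\ell^\kappa\qquad\text{and}\qquad\sum_t\hat\delta_t\,\eta_{\xi_{t+1}}(t)<\infty .
\]
Hence $\sum_t\hat\delta_t<\infty$ almost surely. By \eqref{bpath}, \eqref{spent} and Lemma \ref{mart}, both $\hat b_t$ and $\tilde b_{\xi_{t+1}}(t)$ converge almost surely to one random vector.

By Lemma \ref{visits}(1), almost surely every agent equals $\xi_{t+1}$ for infinitely many $t\in\T$; in setting $(\mathcal S2)$ we use here that $\xi_{2t}=\xi_{2t+1}$. Fix a path with all these properties, and let $k$ be the index of a smallest coordinate of the limit vector. Along the times $t\in\T$ with $\xi_{t+1}=k$ we have $\tilde b_{kk}(t)-\min_l\tilde b_{kl}(t)\to0$. So \eqref{rule} gives $\hat\delta_t\ge\chi_0\ell^\kappa/2$ infinitely often, which is a contradiction.

\emph{Step 3: conclusion.} Iterating \eqref{range} gives
\[
\tfrac12\,\E\exp\Big(-2\sum_{s<t}\hat\delta_s\Big)\le\pi(t)^\top\theta(t)\to0 .
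\]
Thus $\sum_t\hat\delta_t=\infty$ almost surely, which is $(\mathcal B3)$ by Lemma \ref{visits}(2). On the other hand, \eqref{spent} and Lemma \ref{budget} give
\[
\sum_t\hat\delta_t|\hat b_{t+1}|\le\sum_t\hat\delta_t\big(|\tilde b_{\xi_{t+1}}(t)|+\eta_{\xi_{t+1}}(t)\big)<\infty\quad\text{almost surely}.
\]
Hence $\liminf_t\Theta_{\xi_t}(t)=0$, and Lemma \ref{budget} yields $\|\Theta(t)\|_\infty\to0$. This is $(\mathcal B2)$, and Theorem \ref{main}(2) applies. For the plain rule, Remark \ref{apriori} extends the conclusion to solutions started at any time.
\end{proof}

\subsection{Necessity of ergodicity and recurrence}\label{necessity}
\begin{proof}[Proof of $(1)\Rightarrow(2)$]
Take $d=1$. With all costs equal to zero, success means that every column of $P(t,s)$ converges to a multiple of $1_N$. This is ergodicity.

Suppose that $\ell_{k,s}>0$ for some $k$ and $s$, and let $\phi$ be as in Lemma \ref{visits}. Take $f_k(x)=|x|$ and $f_i=0$ for $i\ne k$, so that $X^*=\{0\}$. Select $g_k(t)=1$ if $x_k(t)\ge0$ and $g_k(t)=-1$ otherwise. Start all agents at time $s$ from a point $A>0$.

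The agents other than $k$ only average. Therefore, if $D\ge0$ is such that $x_i(t)\ge-D$ for all $i$ and all $t\geq s$, induction gives $x_i(t)+D\ge(A+D)\phi_i(t)$. Since all $x_i(t)$ tend to zero, it follows that
\begin{equation}\label{obstacle}
(A+D)\ell_{k,s}\le D .
\end{equation}

It remains to find such a $D$ that does not depend on $A$. Convergence implies $\delta_k(t)=|x_k(t+1)-\tilde x_k(t)|\to0$. In either setting there is thus a constant $D$ with $\delta_k(t)\le Dp_{kk}(t)$ for all $t$. Assume that all $x_j(t)\ge-D$. If $x_k(t)<0$, then $x_k(t+1)\ge\tilde x_k(t)\ge-D$. If $x_k(t)\ge0$, then
\[
x_k(t+1)\ge-(1-p_{kk}(t))D-\delta_k(t)\ge-D .
\]
So the lower bound $-D$ propagates for every $A$, and \eqref{obstacle} is false for large $A$.
\end{proof}

\subsection{Convergence theorem for arbitrary diagonal entries}
Call a sequence of step-sizes \emph{stable} if, for any fixed convex Lipschitz costs with $X^*\neq\emptyset$ and any $x\in\R^d$, the solutions started from $x_1=\dots=x_N=x$ are bounded uniformly in the starting time.

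\begin{cor}\label{general}
Let $\{P(t)\}$ be any sequence of row-stochastic matrices. Successful and stable step-sizes for \eqref{frame} exist if and only if $\{P(t)\}$ is ergodic and recurrent. In that case $\Delta(t)$ can be chosen as a function of $P(0),\dots,P(t)$.
\end{cor}
\begin{proof}
For necessity, ergodicity follows as in Section \ref{necessity}. If recurrence fails at $k$, then $\ell_{k,s}\to1$ as $s\to\infty$ by Lemma \ref{visits}(1). Stability gives \eqref{obstacle} with $A=1$ and with $D$ independent of $s$, which is impossible.

For sufficiency we construct epochs $[t_n,t_{n+1})$, $n\geq1$, with $t_1=0$. Within the $n$-th epoch put
\[
\phi^k(t)=P^{[k]}(t-1)\cdots P^{[k]}(t_n)1_N,\qquad\delta_k(t)=\tfrac1n\big(P(t)\phi^k(t)\big)_k .
\]
Let $t_{n+1}$ be the first $t>t_n$ with $\tau(P(t,t_n))\le\frac12$ and $\max_k\|\phi^k(t)\|_\infty\le2^{-n}$. It is finite by assumption. We have
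\[
1_N-\phi^k(t+1)=P(t)(1_N-\phi^k(t))+n\delta_k(t)e_k .
\]
Hence the $k$-th column of
\[
W(t):=\sum_{s=t_n}^{t-1}P(t,s+1)\Delta(s),\qquad t_n\le t\le t_{n+1},
\]
equals $\frac1n(1_N-\phi^k(t))$. All entries of $W(t)$ lie in $[0,\frac1n]$, and at the end of the epoch they are at least $(1-2^{-n})/n$.

It follows that the steps of the $n$-th epoch contribute at most $C/n$ to each $x_i(t)$ and each $b_i(t)$. The matrices of an epoch at least halve the diameter, so $\diam x(t)+\diam b(t)\le C/n$ in the $n$-th epoch. Moreover, $\bar b(t)-\bar b(t_n)$ is the projection of $W(t)^\top\pi(t)$ onto $1_N^\perp$. It is therefore $O(1/n)$ within the epoch and $O(2^{-n})$ at its end. Choose a common value of the $b_i(0)$ for which $\bar b(t_n)\to0$. Then $|b_i(t)|\le C/n$, and using the first term of the minimum in \eqref{a} we get $a_i(t)\le C_0\delta_i(t)/n$ for some $C_0$. Since $W(t)1_N\le\frac Nn1_N$, the sequence
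\[
\beta(t)=C_0\Big(N\sum_{m\ge n}\frac1{m^2}\,1_N-\frac1nW(t)1_N\Big),\qquad t_n\le t<t_{n+1},
\]
is a budget for $a$ that tends to zero. This proves $(\mathcal B2)$.

For $(\mathcal B3)$, let $n\ge2N$ and run the recursion \eqref{psi} from $\psi(t_n)=1_N$. Since $\psi(t+1)\ge P(t)\psi(t)-\Delta(t)1_N$, we have $\psi(t)\ge1_N-W(t)1_N\ge\frac121_N$ in the epoch. As $1-e^{-r}\ge r/2$ on $[0,1]$, this gives $\psi(t+1)\le P(t)\psi(t)-\frac14\Delta(t)1_N$. Thus $\psi(t_{n+1})\le(1-\frac N{8n})1_N$, and the product of these factors over $n$ is zero.

The same estimates hold for a solution started at any time, so Theorem \ref{main}(2) gives success. If the agents start from a common point, then $C_0$ does not depend on the starting time, and Theorem \ref{main}(1) gives stability.
\end{proof}

\subsection{A rate on uniformly mixing networks}

\begin{cor}\label{rate}
Assume $(\mathcal A1)$ in setting $(\mathcal S1)$ or $(\mathcal S2)$. Let $\kappa>1$ and $\alpha=\kappa/(2\kappa-1)$. Under the normalized rule, and under the plain rule if the costs are Lipschitz, every agent $j$ satisfies
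\[
\min_{s\le t}f(x_j(s))-f^*=O(t^{\alpha-1}).
\]
\end{cor}
\begin{proof}
Since $\pi_i(t)\ge p_+^T$, every sequence that has a budget is summable. Let $H=(h_1,\dots,h_N)$ consist of the functions in \eqref{h} below. Lemma \ref{lyap} shows that $\sum_t\delta_i\big(h_i(x_i)+|\tilde b_i|+\delta_i\big)<\infty$ for each $i$. The iterates and subgradients are bounded, so \eqref{cons} yields
\[
\sum_t\delta(t)\big(\delta(t)+\diam x(t)+|\bar b(t)|\big)<\infty,\qquad\sum_t\langle w(t),H(\bar x(t))\rangle<\infty .
\]
By \eqref{mean} and $\sum_ih_i=f-f^*$,
\[
\frac1N\sum_iw_i(t)\,\big(f(\bar x(t))-f^*\big)=\langle w(t),H(\bar x(t))\rangle-\langle\bar b(t+1)-\bar b(t),H(\bar x(t))\rangle .
\]
Since $|\bar x(t+1)-\bar x(t)|\le C\delta(t)$ and $|\bar b(t+1)|\le|\bar b(t)|+\delta(t)$, summation by parts shows that the last term has bounded partial sums. Therefore
\begin{equation}\label{gap}
\sum_t\delta(t)\big(f(x_j(t))-f^*\big)<\infty .
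\end{equation}

The map $r\mapsto r-r^{2\kappa}$ is increasing on $[0,\frac12]$. Hence $\theta_i(t)\ge r_t$, where $r_0=\frac12$ and $r_{t+1}=r_t-r_t^{2\kappa}$. The increments of $r_t^{1-2\kappa}$ are bounded, so $\eta_i(t)\ge c(t+1)^{-\alpha}$. For $t\in\T$, let $k$ be the index of a smallest coordinate of $\bar b(t)$. Then $\tilde b_{kk}(t)-\min_l\tilde b_{kl}(t)\le2\diam b(t)$, and \eqref{rule} gives
\[
c(t+1)^{-\alpha}\le\eta_k(t)\le\delta(t)/\chi_0+2\diam b(t).
\]
Summing over $\T$ and using \eqref{cons} with $b(0)=0$, we obtain $\sum_{s\le t}\delta(s)\ge ct^{1-\alpha}$. Together with \eqref{gap}, this proves the claim.
\end{proof}

\section{Proof of Theorem \ref{main}}

Fix $z_0\in X^*$. By the sum rule for subdifferentials there are $g_i^*\in\partial f_i(z_0)$ with $\sum_ig_i^*=0$. The convex functions
\begin{equation}\label{h}
h_i(x):=f_i(x)-f_i(z_0)-\langle g_i^*,x-z_0\rangle
\end{equation}
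are nonnegative and add up to $f-f^*$. Hence each of them vanishes on all of $X^*$.

Define a linear map $\Gamma:\R^N\to\R^d$ by $\Gamma e_k=g_k^*$, so that $\Gamma u_i=g_i^*$. We correct the iterates by the ledger:
\[
y_i(t):=x_i(t)+\Gamma b_i(t).
\]
By \eqref{frame} and \eqref{ledger},
\begin{equation}\label{y}
y_i(t+1)=\tilde y_i(t)-\delta_i(t)\big(g_i(t)-g_i^*\big),\qquad g_i(t)-g_i^*\in\partial h_i(x_i(t)).
\end{equation}
The corrected iterates are thus driven by costs that have common minimizers. For $z\in X^*$ put
\[
v_i^z(t):=|y_i(t)-z|^2+|b_i(t)|^2,\qquad\sigma_i(t):=\Var_iy(t)+\Var_ib(t).
\]

\begin{lem}\label{lyap}
Let $\beta$ be a budget for $a$. For every $z\in X^*$ there is $K>0$ such that $v^z+K\beta$ is a budget for
\[
\tfrac12\sigma_i(t)+2\delta_i(t)h_i(x_i(t))+a_i(t).
\]
The constant $K$ depends only on the costs, on $z$, and on an upper bound for the $|b_i(0)|$ and $\beta_i(0)$.
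\end{lem}
\begin{proof}
We omit the argument $t$. By \eqref{ledger},
\begin{equation}\label{b2}
|b_i(t+1)|^2\le|\tilde b_i|^2+2\delta_i|\tilde b_i|+\delta_i^2\le|\tilde b_i|^2+2a_i .
\end{equation}
So $(|b_i|^2+2\beta_i)_i$ is a budget for zero, and the ledger is bounded in terms of the initial data.

Since $h_i$ is Lipschitz on bounded sets and $h_i(z)=0$, we have $h_i(z-\Gamma\tilde b_i)\le C|\tilde b_i|$. Write
\[
\tilde y_i-z=\big(x_i-(z-\Gamma\tilde b_i)\big)+(\tilde x_i-x_i).
\]
The subgradient inequality for $h_i$ at $x_i$ and the bound $|g_i-g_i^*|\le CL_i$ give
\[
\langle g_i-g_i^*,\tilde y_i-z\rangle\ge h_i(x_i)-C|\tilde b_i|-CL_i|x_i-\tilde x_i| .
\]
We expand $|y_i(t+1)-z|^2$ using \eqref{y}, add \eqref{b2}, and apply \eqref{var}. With $m_i:=\delta_iL_i|x_i-\tilde x_i|$, the result is
\begin{equation}\label{drift}
v_i^z(t+1)\le\sum_jp_{ij}v_j^z-\sigma_i-2\delta_ih_i(x_i)+C_1(a_i+m_i).
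\end{equation}

We claim that for every $\mu>0$,
\begin{equation}\label{m}
\mu m_i\le\tfrac12\sigma_i+C_\mu a_i .
\end{equation}
If the minimum in \eqref{a} equals its first term, then $m_i\le a_i$. Otherwise $p_{ii}>0$ and $\delta_i^2L_i^2/p_{ii}\le a_i$. The identity $x_i-\tilde x_i=(y_i-\tilde y_i)-\Gamma(b_i-\tilde b_i)$ shows that $p_{ii}|x_i-\tilde x_i|^2\le C\sigma_i$. Hence $m_i\le C\sqrt{a_i\sigma_i}$ in this case, and \eqref{m} follows.

Insert \eqref{m} with $\mu=C_1$ into \eqref{drift}, and add $K$ times the inequality $\beta(t+1)+a(t)\le P(t)\beta(t)$. For $K=C_1+C_\mu+1$ this is the assertion.
\end{proof}

Since $\|v^{z_0}(t)+K\beta(t)\|_\infty$ is nonincreasing, Lemma \ref{lyap} bounds $y_i(t)$ and $b_i(t)$, and therefore $x_i(t)$. This proves part (1) of Theorem \ref{main}. It also shows that the subgradients $g_i(t)$ are bounded.

We next study the corrected iterates along the chain. Put $\hat y_t:=y_{\xi_t}(t)$.

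\begin{lem}\label{path}
Assume $(\mathcal B1)$--$(\mathcal B3)$. Then, almost surely, $\hat b_t\to0$ and $f(\hat y_t)\to f^*$.
\end{lem}
\begin{proof}
All points involved lie in a bounded set, on which the $h_i$ are Lipschitz. By \eqref{y},
\[
|y_i(t+1)-x_i(t)|\le C\big(|x_i-\tilde x_i|+|\tilde b_i|+\delta_i\big).
\]
Together with \eqref{m}, this gives $\delta_ih_i(y_i(t+1))\le\delta_ih_i(x_i)+C(\sigma_i+a_i)$. Lemmas \ref{lyap}, \ref{budget} and \ref{visits}(2) now show that, almost surely,
\begin{equation}\label{sums}
\sum_t\hat\delta_t\big(h_{\xi_{t+1}}(\hat y_{t+1})+|\hat b_{t+1}|+\hat\delta_t\big)<\infty,\qquad\sum_t\hat\delta_t=\infty .
\end{equation}
In particular $\hat\delta_t\to0$.

Lemma \ref{budget}, applied to $(|b_i|^2+2\beta_i)_i$ with $\beta\to0$, shows that $|\hat b_t|$ converges almost surely. By \eqref{sums} the limit is zero. Since $\sigma$ has a budget, Lemma \ref{mart} applies to both $b$ and $y$. From \eqref{bpath} and \eqref{y} we conclude that, almost surely, the two series
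\begin{equation}\label{series}
\sum_t\hat\delta_tu_{\xi_{t+1}}\qquad\text{and}\qquad
\sum_t\Big(\hat y_{t+1}-\hat y_t+\hat\delta_t\big(g_{\xi_{t+1}}(t)-g^*_{\xi_{t+1}}\big)\Big)
\end{equation}
converge.

Fix a path with these properties and a number $\varepsilon>0$. For each $s$, let $I_s=\{s,\dots,t\}$ be the shortest interval of integers starting at $s$ with $\sum_{r\in I_s}\hat\delta_r\ge\varepsilon$. For large $s$ this sum is at most $2\varepsilon$. The $k$-th coordinate of the first series in \eqref{series} shows that, for large $s$,
\[
\sum_{r\in I_s,\ \xi_{r+1}=k}\hat\delta_r\ge\frac\varepsilon{2N}\qquad\text{for every }k.
\]
The second series shows that $|\hat y_{r+1}-\hat y_s|\le C\varepsilon$ for all $r\in I_s$ when $s$ is large, with $C$ independent of $\varepsilon$. Consequently
\[
\frac\varepsilon{2N}\big(h_k(\hat y_s)-C\varepsilon\big)_+\le\sum_{r\ge s}\hat\delta_rh_{\xi_{r+1}}(\hat y_{r+1}).
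\]
The right side tends to zero by \eqref{sums}. Since $\varepsilon$ is arbitrary, $h_k(\hat y_s)\to0$ for every $k$. Summing over $k$ gives $f(\hat y_s)\to f^*$.
\end{proof}

It remains to pass from one path of the chain to all agents.

\begin{proof}[Proof of Theorem \ref{main}(2)]
Let $Z$ be a countable dense subset of $X^*$. By Lemmas \ref{lyap} and \ref{budget} and $\beta(t)\to0$, for each $z\in Z$ there is a number $\ell(z)$ such that
\[
\max_iv_i^z(t)\to\ell(z),\qquad\text{and}\qquad|\hat y_t-z|^2+|\hat b_t|^2\to\ell(z)\quad\text{almost surely}.
\]
Choose one path on which the second limit holds for all $z\in Z$ and the conclusions of Lemma \ref{path} hold. On this path the bounded sequence $\hat y_t$ has a cluster point $x^*$, and $x^*\in X^*$. Taking the limit along the corresponding subsequence gives $\ell(z)=|x^*-z|^2$. Hence, for every $z\in Z$,
\[
\limsup_{t\to\infty}\max_i|y_i(t)-x^*|\le2|x^*-z|,\qquad\limsup_{t\to\infty}\max_i|b_i(t)|\le|x^*-z| .
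\]
Letting $z\to x^*$, we obtain $y_i(t)\to x^*$ and $b_i(t)\to0$. Therefore $x_i(t)=y_i(t)-\Gamma b_i(t)\to x^*$ for every $i$.
\end{proof}

\end{document}
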